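# Local Persistence and Stationarity in Monotone Nonparametric Multivariate VARCH-Models

Claude

*Autonomous unpublished manuscript*

**Abstract:**
The usual stationarity condition for a nonparametric VARCH(q,m)-model maximizes each partial derivative of the volatility functions separately and then bounds a spectral radius. This paper determines how small the spectral radius must be if it is bounded state by state instead. Consider nondegenerate Gaussian innovations, a fixed number $m\ge2$ of assets, and positive nondecreasing $C^1$ volatility functions with slopes at most $K$. As $q+K\to\infty$, the sharp bound is asymptotically $1/(2\log(q\log K))$ for strict stationarity, and $1/(2\log(qK^{m-1}))$ for square-integrability and exponential ν-stability. Without a given slope bound, no positive value suffices. Without monotonicity, a model with three assets and two lags can diverge although the spectral radius vanishes at every state.

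JEL Classification Numbers: C14, C32.
Keywords: VARCH-model, stationarity, ν-stability, spectral radius, monotone systems.

## Chapter 1
## Introduction

Cron (1995) gave a solution theory for a nonparametric multivariate version of the ARCH-model of Engle (1982). It provides a strictly stationary, square-integrable solution which is exponentially ν-stable in the sense of Bierens (1983), and his results on kernel estimators rest on these properties. His main assumption first takes the supremum of every partial derivative and then a spectral radius. Since the suprema may be approached in quite different states, one would like to perform the two operations in the opposite order. This paper determines the price of doing so.

The model for the price changes of $m$ assets is

$$\eta_i(t)=\epsilon_i(t)\,h_i^{1/2}(\hat x(t)),\qquad \hat x(t):=\big(\eta_j^2(t-k)\big)_{j\le m,\;k\le q},\qquad i=1,\dots,m, \tag{1.1}$$

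with i.i.d. innovation vectors $\epsilon(t)$. For a state $u=(u_{jk})\in\mathbb R_+^{qm}$ define the $m\times m$-matrices

$$B(u)_{ij}:=\sum_{k=1}^q\Big|\frac{\partial h_i(u)}{\partial u_{jk}}\Big|,\qquad \bar B_{ij}:=\sum_{k=1}^q\sup_u\Big|\frac{\partial h_i(u)}{\partial u_{jk}}\Big|.$$

Cron's assumption, stated for a companion matrix, is equivalent to $\rho(\bar B)<1$, where $\rho$ is the spectral radius. We call $\rho(B(u))$ the **local persistence** at $u$. For nondecreasing $h_i$ it is the persistence of the linear ARCH-model tangent to 1.1 at $u$. Our question is: for which $a$ does

$$\rho(B(u))\le a\quad\text{for all }u \tag{1.2}$$

guarantee a stationary solution?

For linear models any $a<1$ will do. For nondecreasing $h_i$ and $m\ge 2$, under the regularity conditions of section 2.1, the critical value turns out to be $1/\operatorname{ess\,sup}\epsilon_i^2$. In particular, two assets with Gaussian innovations can explode although their local persistence is arbitrarily small. A positive critical value reappears once the row sums of $B(u)$ are bounded by a given constant $K$, and it depends on $K$ very weakly. For Gaussian innovations, fixed $m\ge2$ and $q+K\to\infty$ it is asymptotically

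$$\frac1{2\log(q\log K)}\ \text{ for strict stationarity,}\qquad \frac1{2\log(qK^{m-1})}\ \text{ for square-integrability.}$$

Below the second value the solution is also exponentially ν-stable.

Later explicit criteria, such as those of Lu and Jiang (2001), Doukhan and Wintenberger (2008) and Debaly and Truquet (2021), Theorem 4, use growth or Lipschitz coefficients that do not depend on the state. For one asset the last of these already gives the sufficient half of our Gaussian result, as explained in section 3.2. For several assets our results cover models in which two assets act on each other with slopes of order $K/\log K$, so that such contraction conditions fail. Cline and Pu (2004) characterize stability by a Lyapunov exponent for threshold models which are homogeneous at infinity. We shall see that in our setting the dependence on $K$ disappears under such homogeneity. The deterministic counterpart of 1.2 belongs to the problems of LaSalle (1976); see Cima, Gasull and Mañosas (2001, 2014). We know of no earlier treatment of 1.2 for systems with multiplicative noise.

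Chapter 2 develops the solution theory under 1.2 and constructs the examples that limit it. Chapter 3 derives the critical values. Chapter 4 shows that monotonicity cannot be dispensed with.

## Chapter 2
## The monotone VARCH(q,m)-model

### 2.1 Basic assumptions

Throughout, $\|\cdot\|$ is the maximum norm for vectors and the row-sum norm for matrices, $\iota$ is the vector of ones, and vector inequalities hold componentwise. We write $X_i(t):=\eta_i^2(t)$, $\xi_i(t):=\epsilon_i^2(t)$ and $\xi^*(t):=\max_i\xi_i(t)$. The following two assumptions are always in force.

**(A.1)** *The vectors $\epsilon(t)$, $t\in\mathbb Z$, are i.i.d. Their components, which may be dependent, have a common law with mean zero, variance one and a bounded density.*

**(A.2)** *The vector $\epsilon(t)$ has a density that is bounded away from zero near the origin.*

Assumption (A.2) is used only in Lemma 3(ii). We write $\xi$ for a variable distributed as $\xi_i(t)$. For $a>0$ and $K\ge3$, let $\mathcal H(a,K)$ be the class of all $h=(h_1,\dots,h_m)$ with the following properties.

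**(A.3)** *Each $h_i:\mathbb R_+^{qm}\to(0,\infty)$ is continuously differentiable and nondecreasing in every argument, and $\|B(u)\|\le K$ for all $u$.*

**(A.4)** *$\rho(B(u))\le a$ for all $u$.*

Let $\mathcal F_{t,\tau}:=\sigma(\epsilon(t),\dots,\epsilon(t-\tau+1))$. A stationary solution is called *exponentially ν-stable* if, for some $\kappa>0$,

$$E\,\big|\zeta-E\{\zeta\mid\mathcal F_{t,\tau}\}\big|=O(e^{-\kappa\tau})$$

holds for all the variables $\zeta=\eta_i(t)$ and $\zeta=\eta_i(t)\eta_j(t)$. A model is called *explosive* if every solution satisfies $\|\hat x(t)\|\to\infty$ a.s. as $t\to\infty$. An explosive model has no strictly stationary solution.

### 2.2 Solution theory

Fix $h\in\mathcal H(a,K)$ and $1<\theta\le2$, and put

$$\Lambda:=3m\Big(1+\frac Ka\Big)^{m-1}\Big(\frac\theta{\theta-1}\Big)^m,\qquad N:=q\Big\lceil\frac{2m\log\Lambda}{\log\theta}\Big\rceil,\qquad y:=\frac1{\theta^2a}. \tag{2.1}$$

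The matrices $B(u)$ need not have a common Perron vector. We replace that vector by a curve, an idea taken from nonlinear small-gain theory (Dashkovskiy, Rüffer and Wirth (2010)). What we need in addition is an explicit bound on the shape of the curve.

**Lemma 1**
There are $r_0>0$ and a continuous curve $v:[r_0,\infty)\to(0,\infty)^m$ with strictly increasing components such that $r\le v_i(r)\le\Lambda r$ and

$$u_{jk}\le v_j(r)\ \text{ for all }j,k\quad\Longrightarrow\quad h(u)\le\theta a\,v(r). \tag{2.2}$$

**Proof:**
For $z\in\mathbb R^m_+$ let $G(z)$ be the value of $h$ at the state $u_{jk}=z_j$. By monotonicity, $DG(z)$ is the matrix $B$ at that state. Hence $M(z):=DG(z)/(\theta a)$ is nonnegative, with $\rho(M)\le1/\theta$ and $\|M\|\le K/a$.

The Neumann series gives $(I-M)^{-1}\iota\ge\iota$. Further, $|\det(I-M)|\ge(1-1/\theta)^m$, and by Hadamard's inequality each cofactor of $I-M$ has modulus at most $(1+K/a)^{m-1}$. Thus

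$$\iota\le(I-M(z))^{-1}\iota\le\Lambda\iota .$$

By Peano's theorem the equation $v'=(I-M(v))^{-1}\iota$, $v(0)=0$, has a solution on $[0,\infty)$. Its components increase strictly and lie between $r$ and $\Lambda r$. The derivative of $v-G(v)/(\theta a)$ equals $\iota$, so that

$$G(v(r))=\theta a\,v(r)+h(0)-\theta a\,r\iota .$$

With $r_0:=\|h(0)\|/(\theta a)$, statement 2.2 follows from monotonicity. ■

Call a time $s$ *large* if $\xi^*(s)>y$. Put $Z(t):=1/\Lambda$ if none of the times $t,\dots,t+N-1$ is large. Otherwise let $Z(t)$ be the product of the numbers $\Lambda\xi^*(s)/y$ over the large times $s$ among them.

**Lemma 2**
There is a continuous function $w$ with $w(u)\ge\|u\|$ such that every solution of 1.1 satisfies

$$w(\hat x(t+N))\le\max\{w(0),\,Z(t)\,w(\hat x(t))\}. \tag{2.3}$$

**Proof:**
Let $r(u)$ be the least $r\ge r_0$ with $u_{jk}\le v_j(r)$ for all $j,k$, and set $w(u):=\|v(r(u))\|$. For $z>0$ let $T_z(r)$ be the least $r'\ge r_0$ with $v(r')\ge z\,v(r)$. By continuity,

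$$T_z(r)>r_0\quad\Longrightarrow\quad v_i(T_z(r))=z\,v_i(r)\ \text{ for some }i. \tag{2.4}$$

Write $r_s:=r(\hat x(s))$ for $s\ge t$; by shifting time we may take $t\ge1$. From 2.2,

$$X(s)\le\frac{\xi^*(s)}{\theta y}\,v(r_s). \tag{2.5}$$

If $s$ is not large, this gives $r_{s+1}\le r_s$. If $s$ is large, put $z:=\xi^*(s)/y>1$. Then $r_{s+1}\le T_z(r_s)$, and with $i$ as in 2.4,

$$w(\hat x(s+1))\le\Lambda\,T_z(r_s)\le\Lambda\,v_i(T_z(r_s))=\Lambda z\,v_i(r_s)\le\Lambda z\,w(\hat x(s)).$$

This proves 2.3 when a large time occurs.

Suppose that none occurs. Then $r_s$ is nonincreasing for $t\le s\le t+N$, and we may assume $r_{t+N}>r_0$, since otherwise the left side of 2.3 is $w(0)$. In $q$ steps all coordinates of the state are replaced, so 2.5 yields $r_{s+q}\le T_{1/\theta}(r_s)\le r_s$. By 2.4 the product $\Phi(r):=\prod_iv_i(r)$ satisfies $\Phi(r_{s+q})\le\Phi(r_s)/\theta$. The choice of $N$ gives

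$$\Phi(r_{t+N})\le\Lambda^{-2m}\,\Phi(r_t).$$

Since $(\|v\|/\Lambda)^m\le\Phi\le\|v\|^m$, we conclude that $w(\hat x(t+N))\le w(\hat x(t))/\Lambda$. ■

**Lemma 3**
Let $\pi:=\frac my\,E\{\xi\,1_{\xi>y}\}$.

(i) If $N\pi\le1/3$, system 1.1 has a strictly stationary solution which is a function of present and past innovations.

(ii) If $N\Lambda\pi\le1/3$, this solution is square-integrable and exponentially ν-stable.

**Proof:**
(i) Note that $E\{(\xi^*/y)1_{\xi^*>y}\}\le\pi$. Since $\log\Lambda\ge1$ and $2+\log z\le2z$ for $z\ge1$,

$$\log Z(t)\le-\log\Lambda+\sum_{s\text{ large}}\Big(2\log\Lambda+\log\frac{\xi^*(s)}y\Big)\le\log\Lambda\,\Big(-1+2\sum_{s\text{ large}}\frac{\xi^*(s)}y\Big).$$

Hence $E\log Z(t)\le(2N\pi-1)\log\Lambda<0$.

We use backward iteration as in Loynes (1962). Let $X^{(\tau)}(t)$ be the value at time $t$ of the squared system started from $\hat x(t-\tau+1)=0$. It is $\mathcal F_{t,\tau}$-measurable and, by (A.3), nondecreasing in $\tau$. The variables $Z_j:=Z(t+1-jN)$ are i.i.d., and iterating 2.3 gives

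$$\|X^{(lN)}(t)\|\le w(0)\,\sup_{j\ge0}Z_1\cdots Z_j\qquad\text{for all }l .$$

The supremum is a.s. finite by the law of large numbers. So $X(t):=\lim_\tau X^{(\tau)}(t)$ is finite and strictly stationary, and by continuity it solves the squared system. Put $\eta_i(t):=\operatorname{sgn}(\epsilon_i(t))\sqrt{X_i(t)}$.

(ii) We have

$$Z(t)\le\frac1\Lambda+\prod_{s=t}^{t+N-1}\Big(1+\Lambda\frac{\xi^*(s)}y1_{\xi^*(s)>y}\Big)-1,$$

whence $\gamma:=EZ(t)\le\frac13+e^{1/3}-1<1$. If $P$ is the transition kernel of $\hat x(t)$, then 2.3 gives $P^Nw\le\gamma w+w(0)$.

Let $R\ge1$. On $\{\|u\|\le R\}$ each $h_i$ is bounded and at least $h_i(0)>0$. By (A.2), the conditional density of $\eta(t)$ is then bounded below, uniformly in $u$, on a fixed cube around the origin contained in $[-1,1]^m$. As long as $\eta$ falls into this cube, the state stays in $\{\|u\|\le R\}$. Hence the measures $P^q(u,\cdot)$, $\|u\|\le R$, have a common nonzero minorant, and so do the measures $P^N(u,\cdot)$.

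We apply Harris' theorem in the following form (Hairer and Mattingly (2011), Theorems 1.2 and 3.2). Suppose that a kernel $P_*$ satisfies $P_*w\le\gamma w+C$ with $w\ge0$ and $\gamma<1$, and has a common nonzero minorant on each set $\{w\le R\}$. Then it has exactly one invariant law, $w$ is integrable under this law, and for $|\varphi|\le1+w$ the numbers $P_*^l\varphi(u)$ converge geometrically to the invariant mean of $\varphi$.

Take $P_*=P^N$, $\varphi(u)=u_{i1}$ and the initial state $0$. The invariant law is that of the stationary $\hat x(t)$ from (i). Thus $EX_i(t)<\infty$, and monotonicity in $\tau$ gives, for some $\kappa>0$,

$$E|X_i(t)-X_i^{(\tau)}(t)|=EX_i(t)-EX_i^{(\tau)}(t)=O(e^{-2\kappa\tau}).$$

For $\eta_i^{(\tau)}:=\operatorname{sgn}(\epsilon_i)(X_i^{(\tau)})^{1/2}$ we have $(\eta_i-\eta_i^{(\tau)})^2\le X_i-X_i^{(\tau)}$. By the Cauchy-Schwarz inequality, $\eta_i^{(\tau)}$ and $\eta_i^{(\tau)}\eta_j^{(\tau)}$ approximate $\eta_i$ and $\eta_i\eta_j$ in $L_1$ with error $O(e^{-\kappa\tau})$. As in Cron (1995), Lemma 2, the assertion now follows from $E|\zeta-E\{\zeta\mid\mathcal F\}|\le2E|\zeta-\zeta'|$, valid for integrable $\mathcal F$-measurable $\zeta'$. ■

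### 2.3 Examples

In this section $0<a\le1$ and $1<\theta\le2$. Call a time $s$ *lucky for asset $i$* if $\xi_i(s)\ge\theta^2/a$, and put

$$p:=P(\xi\ge\theta^2/a),\qquad p_q:=1-(1-p)^q,\qquad \mu:=1+\log\frac1a+4\log E\max\{1,\xi^{-1/4}\}.$$

We assume $p>0$. The constant $\mu$ is finite because the density in (A.1) is bounded. With $\log^-z:=\max\{0,-\log z\}$ we have

$$E\exp\{\tfrac14\log^-(a\xi)\}\le e^{\mu/4},\qquad\text{and hence}\qquad E\log^-(a\xi)\le\mu. \tag{2.6}$$

Write $U_i:=\max_ku_{ik}$. The examples are built from Lipschitz functions $g$ by the smoothing

$$g^d(u):=\int g(u+z)f_d(z)\,dz,$$

where $f_d$ is a smooth probability density with compact support in $(0,d)^{qm}$. The function $g^d$ is smooth, and its first derivatives at $u$ are averages of those of $g$ over $u+(0,d)^{qm}$. If $g$ is nondecreasing, then so is $g^d$, and $g^d\ge g$.

**Example 1:**
The *maximum model* is $h=g^1$, where $g_1(u):=\max\{1,aU_1\}$ and $g_i:=1$ for $i>1$. Only the entry $B_{11}(u)\le a$ can be nonzero, so $h\in\mathcal H(a,K)$.

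**Lemma 4**
The maximum model is explosive if $(1-p)^{q-1}\mu<2p_q\log\theta$.

**Proof:**
Put $t_0:=0$. Let $t_{j+1}$ be the first time in $(t_j,t_j+q]$ that is lucky for asset 1, or $t_j+q$ if there is none. Then

$$X_1(t_{j+1})\ge a\,\xi_1(t_{j+1})\,X_1(t_j),\qquad X_1(0)>0\ \text{ a.s.}$$

The factors are i.i.d., and by 2.6 their logarithms have mean at least $2p_q\log\theta-(1-p)^{q-1}\mu>0$. Hence $X_1(t_j)\to\infty$. Since $t_{j+1}-t_j\le q$, every state $\hat x(t)$, $t\ge1$, contains one of these values. ■

**Example 2:**
Let $m\ge2$, and suppose that $\lambda:=(\theta^2-\theta)K\ge2/a$. Write $[n]\in\{1,\dots,m\}$ for the residue of $n$ modulo $m$. Put $c_n:=a$ if $m-1$ divides $n$, and $c_n:=1$ otherwise. Let $\psi$ be $0$ on $[0,\theta]$, $1$ on $[\theta^2,\infty)$ and linear in between. The *staircase model* is $h=g^d$ with $d:=(\theta-1)/2$ and

$$g_i(u):=\max\Big\{1,\ aU_i,\ \max_{n\ge1,\,[n]=i}c_n\lambda^n\,\psi\big(U_{[i-1]}/\lambda^{n-1}\big)\Big\}. \tag{2.7}$$

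The heights $\lambda^n$ are assigned to the assets in turn, and each asset can lift its successor to the next height. The term $aU_i$ switches off the influence of the predecessor once asset $i$ is high enough. The next lemma shows that the feedback loop is therefore never closed at any single state.

**Lemma 5**
The staircase model belongs to $\mathcal H(a,K)$.

**Proof:**
In the maximum norm, $g_i$ is Lipschitz with constant $K$, and with constant $a$ as a function of the lags of asset $i$. So (A.3) holds and $B_{ii}(u)\le a$. The only other entries that can be nonzero are the $B_{i,[i-1]}(u)$. If one of them vanishes, $B(u)$ is triangular after renumbering, and (A.4) holds at $u$.

Suppose that all of them are positive at $u$. For each $i$ there is then a point $u^i\in u+(0,d)^{qm}$ near which $g_i$ is not independent of asset $[i-1]$. At this point the maximum in 2.7, which is locally a maximum of finitely many terms, is attained by a term whose argument of $\psi$ lies in $[\theta,\theta^2]$. Let $n_i\ge1$ be its index. Then $[n_i]=i$ and

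$$U_{[i-1]}(u^i)\ge\theta\lambda^{n_i-1},\qquad aU_i(u^i)\le c_{n_i}\lambda^{n_i}.$$

Combining the first inequality for $[i+1]$ with the second for $i$ gives

$$\theta\lambda^{n_{[i+1]}-1}\le\frac{c_{n_i}}a\lambda^{n_i}+d .$$

Put $e_i:=n_{[i+1]}-1-n_i$. Since $d<\theta-1$, we obtain $\lambda^{e_i}<c_{n_i}/a\le\lambda$. Hence $e_i\le0$, and $e_i<0$ whenever $m-1$ divides $n_i$.

The $e_i$ are multiples of $m$ with sum $-m$, so exactly $m-1$ of them vanish. The corresponding $n_i$ are $m-1$ consecutive integers. One of these is divisible by $m-1$, a contradiction. ■

We say that *level $n\ge0$ is hit at time $t$* if $X_{[n]}(t)\ge\theta^2\lambda^n$. Since $h\ge g$, every solution of the staircase model has the following properties.

(1) Level $0$ is hit at time $t$ if $\xi_{[0]}(t)\ge\theta^2$.

(2) If level $n-1$ is hit at time $t$ and $t<s\le t+q$, then $h_{[n]}(\hat x(s))\ge c_n\lambda^n$. So level $n$ is hit at time $s$ if $\xi_{[n]}(s)\ge\theta^2/c_n$.

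(3) $X_i(t+q)\ge a\,\xi_i(t+q)\,X_i(t)$.

**Lemma 6**
Let $p_0:=P(\xi\ge\theta^2)$. If $p_0^{m-2}p_q\lambda^{m-1}>1$, the staircase model has no strictly stationary, square-integrable solution.

**Proof:**
Start with (1) at time $0$ and apply (2) repeatedly, each time using the first suitable innovation among the next $q$. Given the earlier innovations, the step to level $n$ succeeds with probability $p_q$ if $m-1$ divides $n$, and with probability at least $p_0$ otherwise. Thus level $j(m-1)$ is hit by time $j(m-1)q$ with probability at least $p_0(p_0^{m-2}p_q)^j$. Consequently

$$\sum_{t=0}^{j(m-1)q}\sum_{i=1}^mEX_i(t)\ge p_0\big(p_0^{m-2}p_q\lambda^{m-1}\big)^j .$$

Here $p_0\ge p>0$. For a stationary, square-integrable solution the left side would grow only linearly in $j$. ■

For explosion, the rare ascents must also outweigh the descents. With two assets the staircase acts as a ratchet: a descent by one stair takes a time proportional to $\log\lambda$, and one lucky innovation during that time undoes it.

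**Lemma 7**
For $m=2$ the staircase model is explosive if

$$p_q\log\lambda\ge4\mu\log(40/p_q). \tag{2.8}$$

**Proof:**
Here $c_n=a$ for all $n$. Put $L:=\log\lambda$. From the innovations alone we define stopping times $t_j$, integers $n_j$ and losses $D_j$, starting with $t_0=n_0=0$. Given $t=t_j$ and $n=n_j$, let $i:=[n]$ and $i':=[n+1]$.

(a) If some time in $(t,t+q]$ is lucky for $i'$, let $t_{j+1}$ be the first one, $n_{j+1}:=n+1$ and $D_j:=0$.

(b) Otherwise let $t_{j+1}$ be the first time after $t+q$ that is lucky for $i$. Define $l_j\ge1$ by $t+l_jq<t_{j+1}\le t+(l_j+1)q$, and put

$$D_j:=2\log\theta+\sum_{k=1}^{l_j}\log^-\big(a\,\xi_{i'}(t+kq)\big),\qquad n_{j+1}:=n-2\Big\lfloor\frac{D_j}{2L}\Big\rfloor .$$

Suppose that level $n_j$ is hit at time $t_j$ and that $n_{j+1}\ge1$. We claim that level $n_{j+1}$ is hit at time $t_{j+1}$ and that

$$\|\hat x(s)\|\ge\lambda^{n_j}e^{-D_j}\qquad\text{for }t_j<s\le t_{j+1}. \tag{2.9}$$

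In case (a) this is immediate from (2). In case (b), properties (2) and (3) give

$$X_{i'}(t+kq)\ge\theta^2\lambda^{n+1}e^{-D_j}\ge\theta^2\lambda^{n_{j+1}-1},\qquad k=1,\dots,l_j .$$

Together with the hit at time $t$, this yields 2.9. It also shows that level $n_{j+1}-1$, which belongs to asset $i'$, is hit at time $t+l_jq$. Another application of (2) proves the claim.

We now estimate the losses, conditionally on the innovations up to time $t_j$. For $z>0$ and an integer $l\ge0$, distinguish whether $l_j>l$ or not. By Markov's inequality and 2.6,

$$P(D_j\ge z)\le(1-p_q)^l+\theta^{1/2}e^{-z/4}e^{l\mu/4}.$$

This does not require independence between the two assets. The choice $l=\lfloor z/(2\mu)\rfloor$ gives

$$P(D_j\ge z)\le5\exp\{-zp_q/(8\mu)\}. \tag{2.10}$$

By 2.8, $\gamma:=\exp\{-Lp_q/(4\mu)\}\le p_q/40$. Hence

$$E\Big\{2\Big\lfloor\frac{D_j}{2L}\Big\rfloor\Big\}\le10\sum_{k\ge1}\gamma^k\le\frac{p_q}2 .$$

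Case (a) has probability $p_q$. So the increments of $n_j$ have conditional means at least $p_q/2$, and by 2.10 they have bounded conditional variances. The strong law for martingale differences yields $\liminf n_j/j\ge p_q/2$ a.s., and the Borel-Cantelli lemma yields $D_j=o(j)$ a.s.

In particular $\inf_jn_j$ is finite, so $P(\inf_jn_j>-J)>0$ for some even $J\ge2$. With probability $p_q^J$ the first $J$ steps are of type (a), and the later increments then form an independent copy of the original ones. Thus the event

$$\{\xi_{[0]}(0)\ge\theta^2,\ \ n_j\ge1\text{ for all }j\ge1\}$$

has positive probability. On this event, by (1) and induction, 2.9 holds for all $j$, and $\|\hat x(s)\|\to\infty$ a.s. The argument made no use of the state at time $0$. By ergodicity of the innovations, some forward shift of the event occurs with probability one. ■

## Chapter 3
## Threshold results

### 3.1 Arbitrary slopes

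Let $\bar\xi:=\operatorname{ess\,sup}\xi$. By (A.1), $1<\bar\xi\le\infty$.

**Theorem 1 (Critical Local Persistence)**
Assume (A.1) and (A.2), and let $m\ge2$, $q\ge1$ and $a>0$.

(i) If $a\bar\xi<1$, then for every $K$ each model in $\mathcal H(a,K)$ has a strictly stationary, square-integrable and exponentially ν-stable solution.

(ii) If $a\bar\xi>1$, then $\mathcal H(a,K)$ contains an explosive model for all sufficiently large $K$. For unbounded innovations this applies to every $a>0$.

**Proof:**
(i) For $\theta$ close to one we have $y\ge\bar\xi$. Then $\pi=0$, and Lemma 3 applies.

(ii) The classes increase with $a$, and $\bar\xi>1$, so we may assume $a\le1$. Choose $\theta$ with $\theta^2/a<\bar\xi$, so that $p>0$. For large $K$ both $\lambda\ge2/a$ and 2.8 hold. Use the staircase model for the first two assets, put $h_i:=1$ for the others, and apply Lemmata 5 and 7. ■

The explosion is caused by the noise. If $a<1$ and each $\epsilon_i^2(t)$ is replaced by its mean, Lemma 2 with $\theta^2a\le1$ shows that all trajectories are bounded.

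### 3.2 The order of the threshold

We now add a tail condition.

**(A.5)** *There are $\sigma,\beta>0$ such that $-\log P(\xi>z)\sim(z/\sigma)^\beta$ as $z\to\infty$.*

Then $Q(S):=\sigma(\log S)^{1/\beta}$ is the typical size of the largest of $S$ independent copies of $\xi$. Standardized Gaussian innovations with a nonsingular correlation matrix satisfy (A.1), (A.2) and (A.5), with $Q(S)=2\log S$. Put

$$S_0:=\begin{cases}q&:\ m=1\\ q\log K&:\ m\ge2,\end{cases}\qquad\qquad S_2:=qK^{m-1}.$$

**Theorem 2**
Assume (A.1), (A.2) and (A.5), and fix $m\ge1$ and $0<\delta<1$. There is a constant $S^*$, depending only on $m$, $\delta$ and the law of $\xi$, such that the following holds for all $q\ge1$ and $K\ge3$.

(i) Let $S_0\ge S^*$. Then every model in $\mathcal H\big(\frac{1-\delta}{Q(S_0)},K\big)$ has a strictly stationary solution, whereas $\mathcal H\big(\frac{1+\delta}{Q(S_0)},K\big)$ contains an explosive model.

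(ii) Let $S_2\ge S^*$. Then every model in $\mathcal H\big(\frac{1-\delta}{Q(S_2)},K\big)$ has a strictly stationary, square-integrable and exponentially ν-stable solution, whereas $\mathcal H\big(\frac{1+\delta}{Q(S_2)},K\big)$ contains a model without any strictly stationary, square-integrable solution.

**Proof:**
Let $S$ stand for $S_0$ or $S_2$. All estimates refer to $S\to\infty$ and are uniform in $q$ and $K$. By (A.5), for fixed $\chi>0$,

$$P(\xi\ge\chi Q(S))=S^{-\chi^\beta+o(1)},\qquad E\{\xi\,1_{\xi>\chi Q(S)}\}=S^{-\chi^\beta+o(1)}. \tag{3.1}$$

Fix $\theta>1$ with $\theta^2<1+\delta$. Then also $\theta^2(1-\delta)<1$.

First let $a=(1-\delta)/Q(S)$. By 3.1 there is an $\omega>0$ with $\pi\le S^{-1-\omega}$ for large $S$. Since $1/a=S^{o(1)}$, definition 2.1 gives

$$N\le S^{1+o(1)}\ \text{ if }S=S_0,\qquad N\Lambda\le S^{1+o(1)}\ \text{ if }S=S_2 .$$

Lemma 3 yields both existence statements.

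Now let $a=(1+\delta)/Q(S)$. For large $S$ we have $a\le1$, $\mu=O(\log\log S)$ and, by 3.1, $p\ge S^{-1+2\omega}$ with a possibly smaller $\omega>0$.

If $qp\ge S^\omega$, then $(1-p)^{q-1}\mu\to0$ and $p_q\to1$. The maximum model is explosive by Lemma 4, which settles both counterexamples. For $m=1$ this case always applies.

If $qp<S^\omega$, then $m\ge2$ and $S/q\ge S^\omega$. As $S/q$ is $\log K$ or $K^{m-1}$, the requirement $\lambda\ge2/a$ of Example 2 is met for large $S$. From $p_q\ge\frac12\min\{1,qp\}$ we get

$$p_q\,S/q\ge\tfrac12S^\omega .$$

For $S=S_0$ this gives $p_q\log\lambda\ge\frac14S^\omega$ for large $S$. The right side of 2.8 is $S^{o(1)}$, because $p_q\ge p\ge1/S$. So Lemma 7 applies to the first two assets, and we put $h_i:=1$ for the others.

For $S=S_2$ we obtain $p_0^{m-2}p_q\lambda^{m-1}\to\infty$, and Lemma 6 applies to the staircase model with $m$ assets. In both cases the model belongs to $\mathcal H(a,K)$ by Lemma 5. ■

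The existence statements reach far beyond $\rho(\bar B)<1$. In the staircase model with two assets both off-diagonal entries of $\bar B$ are at least $aK$, so that condition requires $a<1/K$. For Gaussian innovations, fixed $q$ and large $K$, Theorem 2 gives square-integrability and exponential ν-stability up to $a\approx1/(2\log K)$, and strict stationarity up to $a\approx1/(2\log\log K)$.

The case $m=1$ is included for comparison. There 1.2 makes $h$ Lipschitz with constant $a$ in the maximum norm, and Theorem 4 of Debaly and Truquet (2021) gives a stationary solution when $qa^sE\xi^s<1$ for some $s\ge1$. For Gaussian innovations the choice $s=\log q$ reproduces the sufficient bound $(1-\delta)/(2\log q)$.

### 3.3 Models that are homogeneous at infinity

The staircase model behaves differently on different scales. The following assumption excludes this. It holds, for instance, if each $h_i$ in (A.3) is convex or concave.

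**(A.6)** *The limit of $h(ru)/r$ as $r\to\infty$ exists for every $u$.*

**Theorem 3**
Under the assumptions of Theorem 2, if the classes $\mathcal H(a,K)$ are restricted to models satisfying (A.6), both of its statements hold with $S_0$ and $S_2$ replaced by $q$.

**Proof:**
The maximum model satisfies (A.6) and supplies the counterexamples, as in the case $m=1$ above.

For existence, apply Lemma 1 with $\sqrt\theta$ in place of $\theta$. Along some sequence $r\to\infty$ we have $v(r)/r\to v^*\ge\iota$. The function $G$ from that proof is Lipschitz, so (A.6) gives

$$\lim_{r\to\infty}G(rv^*)/r\le\sqrt\theta\,a\,v^*.$$

Hence $G(rv^*)\le\theta a\,rv^*$ for all large $r$. After dividing each $X_i$ by $v_i^*$, the conclusion of Lemma 1 holds with $v(r)=r\iota$ and $\Lambda=3$.

Lemmata 2 and 3 use the value of $\Lambda$ only through this conclusion and the inequality $\Lambda\ge3$. They therefore hold with $\Lambda=3$ and $N=O(q)$, and 3.1 with $S=q$ completes the proof. ■

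## Chapter 4
## Non-monotone Models

If the assets can be ordered so that none is influenced by itself or by a later one, then $\rho(\bar B)=0$, and Cron's theory applies whether or not the $h_i$ are monotone (compare his Example 3). In this chapter the ordering is allowed to depend on the state. We strengthen (A.2) by adding

**(A.2\*)** *The density of $\epsilon(t)$ is positive on $\mathbb R^m$.*

**Theorem 4**
Assume (A.1) and (A.2\*), and let $m\ge3$ and $q\ge2$. There are smooth functions $h_i\ge1$ with bounded first derivatives such that $B(u)^2=0$ for all $u$, and such that from every initial state $\|\hat x(t)\|\to\infty$ with positive probability. In particular, 1.1 has no strictly stationary solution in which $\hat x(t)$ is independent of $\epsilon(t),\epsilon(t+1),\dots$.

The pattern of three mutually exclusive switches used below is borrowed from the three-party processes without causal order in Baumeler and Wolf (2016).

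**Proof:**
Put $h_i:=1$ for $i>3$, and let $[n]\in\{1,2,3\}$ now denote the residue modulo 3. Choose $\lambda$ with $\log\lambda>E\log^-\xi$. For $i,j\le3$ define

$$\Delta_j(u):=u_{j1}-u_{j2},\qquad M_i:=\min\{\Delta_{[i-1]},-\Delta_{[i+1]}\},\qquad g_i:=1+2\lambda^2(M_i-2)^+,$$

and let $h_i:=g_i^1$. On the smoothing cube $M_i$ differs from $M_i(u)$ by less than one. Hence $h_i\ge2\lambda^2(M_i-3)$. Moreover $h_i(u)=1$, with vanishing gradient, unless $M_i(u)>1$.

The inequalities $M_i>0$ and $M_{[i+1]}>0$ require opposite signs of $\Delta_{[i-1]}$. So at most one of $M_1,M_2,M_3$ is positive, and $B(u)$ has at most one nonzero row. Its diagonal vanishes, because $h_i$ does not depend on asset $i$. Therefore $B(u)^2=0$.

Put $R(t):=1$ and $e(t):=1$ for $t=1,2$, and for $t\ge3$

$$R(t):=\lambda\min\{1,\xi_{[t]}(t)\}\,R(t-1),\qquad e(t):=\xi^*(t).$$

Almost surely $R(t)$ is positive and grows exponentially, while $e(t)=o(t)$. For a sufficiently large constant $C$, the event

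$$CR(t-1)/\lambda\ge2\big(3+e(t-1)+e(t-2)\big)\qquad\text{for all }t\ge3 \tag{4.1}$$

has positive probability. It depends only on $\epsilon(3),\epsilon(4),\dots$. Consider the statement

$$X_{[t]}(t)\ge CR(t),\qquad X_j(t)\le e(t)\ \text{ for }j\in\{1,2,3\}\setminus\{[t]\}. \tag{4.2}$$

By (A.2\*) it holds for $t=1$ and $t=2$ with positive probability, whatever $\hat x(1)$ is, and independently of 4.1.

Suppose that 4.1 holds and that 4.2 holds at $t-1$ and $t-2$. At the state $\hat x(t)$ we then have

$$\Delta_{[t-1]}\ge CR(t-1)-e(t-2),\qquad -\Delta_{[t+1]}=-\Delta_{[t-2]}\ge CR(t-2)-e(t-1).$$

Since $R(t-2)\ge R(t-1)/\lambda$, it follows that

$$M_{[t]}-3\ge CR(t-1)/(2\lambda)>0.$$

Thus $h_{[t]}\ge\lambda CR(t-1)$, and the other two volatilities equal one. This gives 4.2 at time $t$. By induction, $\|\hat x(t+1)\|\ge CR(t)\to\infty$ with positive probability, which is incompatible with strict stationarity. ■

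For at least three assets and two lags, monotonicity therefore cannot be dropped from Theorem 2, even if the local persistence is zero. We have not determined the critical values for non-monotone systems with two assets or with a single lag, nor settled the boundary case $a\bar\xi=1$ of Theorem 1.

## Bibliography

[1] Baumeler, Ä. and Wolf, S. (2016)
The space of logically consistent classical processes without causal order
*New Journal of Physics*, **18**, 013036.

[2] Bierens, H.J. (1983)
Uniform Consistency of Kernel Estimators of a Regression Function Under Generalized Conditions
*Journal of the American Statistical Association*, **78**, 699-707.

[3] Cima, A., Gasull, A. and Mañosas, F. (2001)
A note on LaSalle's problems
*Annales Polonici Mathematici*, **76**, 33-46.

[4] Cima, A., Gasull, A. and Mañosas, F. (2014)
On the global asymptotic stability of difference equations satisfying a Markus-Yamabe condition
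*Publicacions Matemàtiques*, extra volume, 167-178.

[5] Cline, D.B.H. and Pu, H.H. (2004)
Stability and the Lyapounov exponent of threshold AR-ARCH models
*Annals of Applied Probability*, **14**, 1920-1949.

[6] Cron, A. (1995)
Uniform Consistency of Modified Kernel Estimators in Nonparametric Multivariate VARCH-Models
SFB 303 Discussion Paper No. B-318, University of Bonn.

[7] Dashkovskiy, S.N., Rüffer, B.S. and Wirth, F.R. (2010)
Small gain theorems for large scale systems and construction of ISS Lyapunov functions
*SIAM Journal on Control and Optimization*, **48**, 4089-4118.

[8] Debaly, Z.M. and Truquet, L. (2021)
Iterations of dependent random maps and exogeneity in nonlinear dynamics
*Econometric Theory*, **37**, 1135-1172; arXiv:1908.00845.

[9] Doukhan, P. and Wintenberger, O. (2008)
Weakly dependent chains with infinite memory
*Stochastic Processes and their Applications*, **118**, 1997-2013.

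[10] Engle, R.F. (1982)
Autoregressive Conditional Heteroscedasticity with Estimates of the Variance of United Kingdom Inflation
*Econometrica*, **50**, 987-1007.

[11] Hairer, M. and Mattingly, J.C. (2011)
Yet another look at Harris' ergodic theorem for Markov chains
*Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 109-117; arXiv:0810.2777.

[12] LaSalle, J.P. (1976)
The Stability of Dynamical Systems
SIAM, Philadelphia.

[13] Loynes, R.M. (1962)
The stability of a queue with non-independent inter-arrival and service times
*Proceedings of the Cambridge Philosophical Society*, **58**, 497-520.

[14] Lu, Z. and Jiang, Z. (2001)
$L_1$ geometric ergodicity of a multivariate nonlinear AR model with an ARCH term
*Statistics & Probability Letters*, **51**, 121-130.
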